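\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{obs}[thm]{Observation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pl}[1]{\mathsf{Pl}_{#1}}
\newcommand{\bl}[1]{\mathsf{Bf}_{#1}}
\newcommand{\class}[1]{[\![#1]\!]}

\begin{document}

\title{Plausibility Axioms of Bounded Order in Coalgebraic Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we measure what is lost when the inclusion--exclusion axioms in Gallardo and Viglizzo's logic of plausibility measures are kept only up to order $k$. On a space with $N$ points, where $2\le k<N$, the largest error that the resulting system can overlook in a list of plausibility values equals the largest uniform distance from a $k$-alternating capacity to the plausibility measures. We prove that this distance lies between $c_1(1-k/N)^{192}$ and $c_2(1-k/N)^3$, for absolute constants $c_1,c_2>0$. The lower bound is witnessed by events with at most four points, and the exponent $3$ cannot be increased. In particular, discarding any fixed fraction of the highest orders leaves an error that does not vanish as $N$ grows.
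\end{abstract}

\maketitle

\section{Introduction}

A coalgebra describes a dynamic system by assigning to each state a structured collection of successors. When the next state is uncertain, this structure may be a probability measure, or a more general set function that also records ignorance. A deduction system for such coalgebras has to express, through its axioms, which set functions are allowed.

Moss and Viglizzo \cite{MV04} gave a modal language for coalgebras with probabilistic transitions, and Goldblatt \cite{Gol10} supplied its deduction systems. Gallardo and Viglizzo \cite{GV24} extended this work to several other representations of uncertainty. One of them is given by plausibility measures, the duals of Shafer's belief functions \cite{Sha76}. These are defined by one inclusion--exclusion inequality for each number $n$ of events. The completeness theorem of \cite{GV24} uses axioms for every such \emph{order} $n$, as does the earlier logic of Fagin and Halpern \cite{FH91}. An axiom of order $n$ has $2^n-1$ conjuncts, so one would like to discard the higher orders.

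The functions satisfying the inequalities up to order $k$ are Choquet's $k$-alternating capacities \cite{Cho54}. It is classical that on a space with $N$ points the orders up to $N$ suffice, and that order $N$ cannot be omitted (see \cite{CJ89}). However, omitting order $N$ changes the attainable values only by about $2/N^3$. This leaves open whether the high orders matter when plausibilities are known only to a fixed precision. The relevant quantity is the largest uniform distance $E(N,k)$ from a $k$-alternating capacity on $N$ points to the set of plausibility measures. We prove that
\begin{equation}\label{main}
c_1\Big(1-\frac kN\Big)^{192}\ \le\ E(N,k)\ \le\ c_2\Big(1-\frac kN\Big)^{3}\qquad(2\le k<N),
\end{equation}
where $c_1,c_2>0$ are absolute constants. Hence $E(N,k)$ tends to $0$ exactly when $k/N$ tends to $1$. For example, the axioms of order at most $0.99N$ overlook errors of a fixed size, however large the space is. The exponent $3$ is the best possible in a bound of this form. We have not optimized the exponent $192$, and we do not determine the exact rate when $N$ is much larger than $(1-k/N)^{-1}$.

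The closest earlier results come from combinatorial optimization, where multiples of plausibility measures are called coverage functions (see \cite{BGILS24}). Devanur et al.\ \cite{DDSSS13}, combining \cite{BH11} and \cite{BDFKNR12}, observed that a $2$-alternating function can be a factor $\Omega(N^{1/3}/\log^2N)$ away from every coverage function. Chakrabarty and Huang \cite{CH12} showed that exponentially many values may be needed to certify that a function is not a coverage function. In their examples the negative masses are negligible next to the positive ones, so after normalization the uniform distance to the plausibility measures tends to $0$. Montes, Miranda and Vicig \cite{MMV19} use linear programming to approximate a given lower probability by a belief function. We know of no published lower bound on $E(N,k)$ that is independent of $N$ when $k/N$ is close to $1$.

Our lower bound starts from the parity systems of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08}, which look satisfiable as long as only a small fixed fraction of the variables is inspected. A capacity of high order must withstand much more: almost all the points may be inspected, and points outside the focal set are not counted at all. We bridge this gap by encoding the variables twice. Both encodings are decoded by affine maps, and this keeps the loss polynomial in $1-k/N$. We borrow three known devices: the use of a graph to distribute symbols among blocks, from Alon, Edmonds and Luby \cite{AEL95}; erasure-robust frames \cite{FM12,Wan18}; and the cryptographic practice of masking a small number with much larger noise. The upper bound uses independent rounding after conditioning, as in \cite{BRS11}, with an adaptive choice of the coordinates to be rounded.

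The paper is organized in the following way. The second section describes capacities by signed masses. The third and fourth sections prove the upper and the lower bound in \eqref{main}. In the last section we return to the logic, identify $E(N,k)$ with the largest error overlooked by the axioms of order at most $k$, and transfer the lower bound to a single functor that does not depend on $N$.

\section{Preliminaries}

In this section we translate the inclusion--exclusion inequalities into a positivity condition on a signed measure. We write $[n]=\{1,\ldots,n\}$. For a signed measure $\mu$, we denote its variation by $|\mu|$ and the total mass of $|\mu|$ by $\|\mu\|$. All constants implicit in $O(\cdot)$ are absolute.

\begin{defi}
Let $(X,\Sigma)$ be an \emph{uncertainty space}, that is, a set with an algebra of subsets, and let $k\ge2$. A \emph{$k$-alternating capacity} is a function $g:\Sigma\to[0,1]$ with $g(\emptyset)=0$ and $g(X)=1$ such that
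\begin{equation}\label{alt}
g(U_1\cap\cdots\cap U_n)\le\sum_{\emptyset\ne I\subseteq[n]}(-1)^{|I|+1}g\Big(\bigcup_{i\in I}U_i\Big)
\end{equation}
for all $n\le k$ and $U_1,\ldots,U_n\in\Sigma$. It is a \emph{plausibility measure} if \eqref{alt} holds for every $n$.
\end{defi}

\begin{obs}\label{monotone}
The case $n=2$ shows that $g$ is subadditive. It is also monotone: if $U\subseteq V$, applying that case to $V$ and $U\cup V^c$ gives $g(U)\le g(V)+g(U\cup V^c)-1\le g(V)$.
\end{obs}

From now on $M$ is a set with $N$ points, all of whose subsets are measurable.

\begin{defi}
For $2\le k<N$ we put $\delta=1-k/N$ and
\[
E(N,k)=\max_g\ \min_\gamma\ \max_{A\subseteq M}|g(A)-\gamma(A)|,
\]
where $g$ ranges over the $k$-alternating capacities on $M$ and $\gamma$ over the plausibility measures on $M$.
\end{defi}

For $y\in\{0,1\}^M$ and $A\subseteq M$, let $y_A=\prod_{i\in A}y_i$. These monomials form a basis of the real functions on the cube. Therefore every $g$ with $g(\emptyset)=0$ can be written as
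\[
g(A)=1-\int y_A\,dm
\]
for a unique signed measure $m$ on $\{0,1\}^M$ of total mass $1$, which we call the \emph{mass} of $g$. This is the usual M\"obius mass, with each focal set represented as the set of zeros of a vector $y$. We have $g(M)=1$ if and only if $m$ vanishes at $(1,\ldots,1)$. In that case we say that $m$ is \emph{normalized}.

\begin{defi}
For disjoint $A,I\subseteq M$, the \emph{cylinder} $[A,I]$ is the set of those $y$ that equal $1$ on $A$ and $0$ on $I$. We say that it has $|I|$ zeros, and that the coordinates outside $A\cup I$ are \emph{free}. A signed measure is \emph{$k$-positive} if every cylinder with at most $k$ zeros has nonnegative measure.
\end{defi}

The next lemma is a form of the criterion of Chateauneuf and Jaffray \cite{CJ89}.

\begin{lem}\label{criterion}
Let $k\ge2$ and let $g$ have normalized mass $m$. Then $g$ is a $k$-alternating capacity if and only if $m$ is $k$-positive. It is a plausibility measure if and only if $m\ge0$.
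\end{lem}

\begin{proof}
Put $U=U_1\cap\cdots\cap U_n$. Expanding the product, we see that the right side of \eqref{alt} minus the left side equals
\begin{equation}\label{defect}
\int y_U\prod_{i=1}^n(1-y_{U_i})\,dm.
\end{equation}
Order $M$ and classify the vectors where the integrand is $1$ by the position of their first zero in each $U_i$. The classes are cylinders with at most $n$ zeros, so $k$-positivity gives \eqref{alt}. In the same way, $g(A)=m\{y_A=0\}\ge0$ and $1-g(A)=m[A,\emptyset]\ge0$.

Conversely, let $g$ be $k$-alternating. If $2\le|I|\le k$, then $m[A,I]$ is \eqref{defect} for the sets $A\cup\{i\}$ with $i\in I$. The cases $|I|=1$ and $|I|=0$ follow from monotonicity and from $g\le1$. The last assertion holds because every point is a cylinder.
\end{proof}

\begin{lem}\label{consequences}
Let $m$ be $k$-positive.
\begin{enumerate}
\item The marginal of $m$ on any set of at most $k$ coordinates is nonnegative.
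\item Every point with at least $N-k$ ones has nonnegative mass.
\item If $C$ is a cylinder with fewer than $k$ zeros and $A'\subseteq A$, then $0\le\int_Cy_A\,dm\le\int_Cy_{A'}\,dm\le m(C)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first two items are instances of the definition. For the third, $C\cap\{y_A=1\}$ is empty or a cylinder with fewer than $k$ zeros. The set $C\cap\{y_{A'}=1,\ y_A=0\}$ splits, according to the first zero in $A$, into cylinders with at most $k$ zeros. The last inequality is the middle one for $\emptyset\subseteq A'$.
\end{proof}

To show that a capacity is far from the plausibility measures, we use nonnegative polynomials.

\begin{defi}
For $H=\sum_Ah_Ay_A$ we write $\|H\|=\sum_A|h_A|$. We call $H$ a \emph{test} if $H\ge0$ on $\{0,1\}^M$.
\end{defi}

This norm is submultiplicative, and it bounds $|H|$ on the cube.

\begin{lem}\label{testlemma}
Let $g$ have mass $m$, let $H$ be a test, and let $\gamma$ be a plausibility measure. Then
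\[
-\int H\,dm\le\sum_{A\ne\emptyset}|h_A|\,|g(A)-\gamma(A)|.
\]
\end{lem}

\begin{proof}
If $\nu\ge0$ is the mass of $\gamma$, then $0\le\int H\,d\nu=\int H\,dm+\sum_Ah_A(g(A)-\gamma(A))$.
\end{proof}

\begin{exa}\label{top}
Let $N\ge3$. Let $m_*$ give mass $\frac1{N-1}$ to each unit vector and $-\frac1{N-1}$ to the zero vector. It is normalized. It is also $(N-1)$-positive, since a cylinder that contains the zero vector and has a free coordinate contains a unit vector. The polynomial
\[
H_*=1-\sum_iy_i+\sum_{i<j}y_iy_j=\tfrac12\Big(\sum_iy_i-1\Big)\Big(\sum_iy_i-2\Big)
\]
is a test with $\int H_*\,dm_*=-\frac1{N-1}$ and $\|H_*\|=1+\frac{N(N+1)}2\le N^2$. By Lemma \ref{testlemma}, $E(N,N-1)\ge\eta$, where $\eta=2/(N^3-N)$.

This is the exact value. Let $\nu_*$ be the probability measure with mass $\frac1{N+1}$ at each unit vector and $\eta$ at each vector with two ones. The integrals of $y_A$ under $\nu_*$ and $m_*$ differ by $\eta$ when $|A|\in\{1,2\}$, and agree otherwise. Now let $m$ be any normalized $(N-1)$-positive mass. It can be negative only at the zero vector. If its value there is $-a<0$, then every unit vector has mass at least $a$, so $m$ is a convex combination of $m_*$ and a normalized probability measure. Replacing $m_*$ by $\nu_*$ gives
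\[
E(N,N-1)=\frac2{N^3-N}.
\]
\end{exa}

\section{Rounding capacities of high order}

In this section we prove the upper bound in \eqref{main}. The idea is to sample all but a few coordinates exactly, and to choose the remaining ones among those that are unlikely to equal $1$.

\begin{lem}\label{halves}
Let $V$ be a finite set of even size, $S$ a uniformly random half of $V$, $D\subseteq V$ and $r\ge1$. Then
\[
\Ex\big[\,|D\setminus S|^3\,\ind\{|D\cap S|<r\}\big]=O(r^3).
\]
\end{lem}

\begin{proof}
This is clear if $|D|\le4r$. Otherwise, Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives $\Pr(|D\cap S|<|D|/4)\le e^{-|D|/8}$, and $t^3e^{-t/8}$ is bounded for $t\ge0$.
\end{proof}

\begin{thm}\label{upper}
There is an absolute constant $c_2$ such that $E(N,k)\le c_2\delta^3$ for all $2\le k<N$.
\end{thm}

\begin{proof}
Since $E(N,k)\le1$, we may assume that $\delta\le1/20$. Put $r=N-k$ and $h=\lfloor N/3\rfloor$, so that $h\ge N/4\ge5r$ and $2h\le k$. Let $m$ be a normalized $k$-positive mass. We describe a random vector, using Lemma \ref{consequences} to justify each sampling step.

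Choose uniformly a pair of disjoint sets $S,S'\subseteq M$ of size $h$, and sample $y|_S$ from the marginal of $m$. Write $o=(S,S',y|_S)$, and let $m(\cdot\mid o)$ be the restriction of $m$ to the cylinder determined by $y|_S$, divided by its total mass. Call $o$ \emph{light} if $y|_S$ has fewer than $r$ ones.

If $o$ is not light, then $m(\cdot\mid o)$ is a probability measure, and we sample $y$ from it.

If $o$ is light, put $q_i=m(y_i=1\mid o)$ for $i\in S'$. Let $L$ consist of $\lceil h/2\rceil$ points of $S'$ with the smallest values $q_i$, and let $q=\max_{i\in L}q_i$. Choose uniformly a set $R\subseteq L$ of size $r+1$. Sample the coordinates outside $R$ from the marginal of $m(\cdot\mid o)$. Then sample each $y_i$ with $i\in R$ independently, from its conditional distribution given the $k-1$ coordinates outside $R$.

Let $\nu$ be the law of the resulting vector. Neither case produces $(1,\ldots,1)$, so $\nu$ is the mass of a plausibility measure. Fix $A\subseteq M$. We have to show that $|\int y_A\,d\nu-\int y_A\,dm|=O(\delta^3)$.

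By Lemma \ref{consequences}(3), the patterns on $S$ of mass zero contribute nothing to $\int y_A\,dm$. Hence this integral is the expectation of $m(y_A=1\mid o)$. We compare $m(y_A=1\mid o)$ with the probability that our procedure gives $y_A=1$, given $o$ and, if $o$ is light, given $R$. The two numbers are equal if $o$ is not light, if $y_{A\cap S}=0$, or if $|A\cap R|\le1$. In the remaining case take $i\in A\cap R$. Both numbers lie in $[0,q_i]$, so they differ by at most $q$.

Put $a=|A\cap L|$. Since $(r+1)/|L|\le16\delta$, the probability of $|A\cap R|\ge2$ given $o$ is at most $(16\delta a)^2$. Let $\mathcal E$ be the event that $o$ is light, $q\le1/2$ and $y_{A\cap S}=1$. We obtain
\begin{equation}\label{rounding}
\Big|\int y_A\,d\nu-\int y_A\,dm\Big|\le\Pr(o\text{ is light},\ q>1/2)+(16\delta)^2\,\Ex[qa^2\ind_{\mathcal E}].
\end{equation}

The right side depends only on the law of $o$. To estimate it, sample $y$ on all of $V=S\cup S'$ from the marginal of $m$. Let $Y$ be the number of ones in $S'$, and $Z$ the number of zeros in $A\cap S'$. At least $h/2$ points of $S'$ have $q_i\ge q$, so $q\le\frac2h\Ex[Y\mid o]$. On $\mathcal E$, every point of $A\cap L$ is a zero with conditional probability at least $1/2$, so $a\le2\Ex[Z\mid o]$.

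Given $V$ and $y|_V$, the set $S$ is a uniformly random half of $V$. We use Jensen's inequality and apply Lemma \ref{halves}, first to the set of ones in $V$, and then, with $1$ in place of $r$, to the set of zeros in $A\cap V$:
\begin{align*}
\Ex[q^3\ind\{o\text{ is light}\}]&\le8h^{-3}\,\Ex[Y^3\ind\{o\text{ is light}\}]=O(\delta^3),\\
\Ex[a^3\ind_{\mathcal E}]&\le8\,\Ex[Z^3\ind\{y_{A\cap S}=1\}]=O(1).
\end{align*}
By Markov's inequality the first term in \eqref{rounding} is $O(\delta^3)$. By H\"older's inequality $\Ex[qa^2\ind_{\mathcal E}]=O(\delta)$, so the second term is $O(\delta^3)$ as well.
\end{proof}

\begin{obs}
In Example \ref{top} we have $\delta=1/N$, so the exponent $3$ cannot be replaced by a larger one.
\end{obs}

\section{Capacities of high order that cannot be rounded}

We now prove the lower bound in \eqref{main}. We pass from a signed measure on vectors of signs to one on vectors of integers, and from there to one on the Boolean cube. In each step we add a positive measure of exponentially small mass, which absorbs the rare cases in which the encoding reveals too much.

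\subsection{Parity equations and a quartic polynomial}

We use the following result, which holds for a random system with a sufficiently large linear number of equations. The cited papers prove the stronger, semidefinite version of (2).

\begin{thm}[\cite{Gri01,Sch08}]\label{parity}
There is $\rho>0$ such that for every sufficiently large $n$ there is a nonempty finite list of equations $x_ax_bx_c=\sigma$, with $a,b,c\in[n]$ distinct and $\sigma\in\{-1,1\}$, with these properties:
\begin{enumerate}
\item Every $x\in\{-1,1\}^n$ violates at least a quarter of the equations.
\item There are probability measures $\lambda_S$ on $\{-1,1\}^S$, for $S\subseteq[n]$ with $|S|\le\rho n$, that are consistent under taking marginals, and such that every equation with variables in $S$ holds $\lambda_S$-almost surely.
\end{enumerate}
\end{thm}

\begin{obs}\label{lambda}
These measures are the marginals of one signed measure. Let $\widehat\lambda(S)$ be the mean of $\prod_{j\in S}x_j$ under $\lambda_S$, and put
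\[
\lambda(x)=2^{-n}\sum_{|S|\le\rho n}\widehat\lambda(S)\prod_{j\in S}x_j.
\]
By Fourier inversion, the marginal of $\lambda$ on $S$ is $\lambda_S$ whenever $|S|\le\rho n$. Also $\lambda$ has total mass $1$, and $\|\lambda\|\le2^n$ because $|\lambda(x)|\le1$.
\end{obs}

Our decoding maps will return arbitrary real numbers, so we need a version of (1) over $\R^n$.

\begin{defi}
To an equation $e$ of the form $x_ax_bx_c=\sigma$ we associate
\[
P_e(x)=(x_ax_b-\sigma x_c)^2+(x_a^2-1)^2+(x_b^2-1)^2,
\]
and we let $P$ be the average of $P_e$ over the list.
\end{defi}

\begin{lem}\label{quartic}
$P(x)\ge1/16$ for all $x\in\R^n$.
\end{lem}

\begin{proof}
Consider the vector of signs of $x$, counting $0$ as positive. If it violates $e$, then $|x_ax_b-\sigma x_c|=|x_ax_b|+|x_c|$. If both $x_a^2$ and $x_b^2$ are at least $1/2$, the first term of $P_e$ is then at least $1/4$. Otherwise one of the other two terms is. Now use Theorem \ref{parity}(1).
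\end{proof}

In the next two subsections $u$ and $n$ are integers with $u\ge u_0$ and $n\ge u^{11}$, where $u_0$ is a sufficiently large absolute constant. We put
\[
K=u^2,\qquad G=u^4,\qquad Q=4u^{19},\qquad B=u^{48},\qquad n'=nG,\qquad N'=n'B.
\]

\subsection{From signs to integers}

We first build a linear map with the following property: inside any set containing a small fraction of the input coordinates, most output coordinates can be adjusted individually. Norms of vectors are Euclidean, and $\mathbf e_l$ is the $l$-th unit vector. The first lemma is the usual random construction of an erasure-robust frame; compare \cite{FM12,Wan18}.

\begin{lem}\label{frame}
There is a real $K\times G$ matrix $F$, with entries of absolute value at most $2u^3$, such that for every $Y\subseteq[G]$ with $|Y|\ge G/(32u)$ and every $l\in[K]$ there is a vector $v$ supported in $Y$ with $Fv=\mathbf e_l$ and $\|v\|\le1$.
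\end{lem}

\begin{proof}
Choose $G$ columns independently and uniformly in $[-1,1]^K$. A unit vector $a\in\R^K$ has a coordinate of absolute value at least $1/u$. Conditioning on the other coordinates of a column $f$, we get $\Pr(|\langle a,f\rangle|\le u^{-3})\le u^{-2}$. Let $h=\lceil G/(32u)\rceil$. The probability that this inequality holds for at least $h$ columns is at most
\[
\binom Ghu^{-2h}\le(32e/u)^{u^3/32}.
\]
The unit sphere has a $\frac12u^{-4}$-net with at most $(1+4u^4)^{u^2}$ points. For large $u$, the union bound gives a choice of columns such that, for each point of the net, the inequality holds for fewer than $h$ of them.

Every column has norm at most $u$. Hence, for every unit vector $a$, some column $f$ with index in $Y$ satisfies $|\langle a,f\rangle|>\frac12u^{-3}$. So the submatrix with columns in $Y$ has rank $K$, and its $K$ singular values are at least $\frac12u^{-3}$. Multiplying the matrix by $2u^3$ finishes the proof.
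\end{proof}

\begin{lem}\label{linearmap}
There are a linear map $\Psi:\R^{n'}\to\R^n$ and sets $S_1,\ldots,S_n\subseteq[n']$ such that:
\begin{enumerate}
\item $|S_j|\le u^6$, each coordinate belongs to at most $u^2$ of the sets, and each set meets at most $u^4$ of the sets.
\item The $j$-th row of $\Psi$ is supported in $S_j$, and the absolute values of its entries add up to at most $2u^9$.
\item For every $j$ there is $v_j$ supported in $S_j$ with $\Psi v_j=\mathbf e_j$ and $\|v_j\|\le1$.
\item If $R\subseteq[n']$ and $|R|\ge n'/(16u)$, then for all $j$ outside a set of size less than $\rho n/2$ there is $v'_j$ supported in $S_j\cap R$ with $\Psi v'_j=\mathbf e_j$ and $\|v'_j\|\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose independent uniform permutations $\tau_1,\ldots,\tau_K$ of $[n]$. Let $J,J'\subseteq[n]$ satisfy $|J|\ge\rho n/2$ and $|J'|\ge n/(32u)$. The probability that every $\tau_l(J)$ is disjoint from $J'$ is at most
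\[
\Big(1-\frac1{32u}\Big)^{K\rho n/2}\le e^{-\rho nu/64}<4^{-n}.
\]
We can therefore fix permutations for which this happens for no such pair.

Divide a vector $z\in\R^{n'}$ into $n$ blocks $z^1,\ldots,z^n\in\R^G$, and put
\[
(\Psi z)_j=\sum_{l=1}^K\big(Fz^{\tau_l(j)}\big)_l.
\]
Let $S_j$ be the union of the blocks $\tau_1(j),\ldots,\tau_K(j)$. Each block lies in at most $K$ of these sets, and (1) and (2) follow. If $v$ is supported in block $\tau_l(j)$ and $F$ maps that block of $v$ to $\mathbf e_l$, then $\Psi v=\mathbf e_j$. So Lemma \ref{frame} gives (3).

For (4), let $J'$ be the set of blocks containing at least $G/(32u)$ points of $R$. From $|R|\le|J'|G+nG/(32u)$ we get $|J'|\ge n/(32u)$. By the choice of the permutations, fewer than $\rho n/2$ indices $j$ have no $\tau_l(j)$ in $J'$. For every other $j$, apply Lemma \ref{frame} to the part of $R$ in such a block.
\end{proof}

\begin{thm}\label{outer}
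There are a signed measure $\mu$ on $\{0,\ldots,Q\}^{n'}$ and an affine map $X:\R^{n'}\to\R^n$ such that:
\begin{enumerate}
\item $\mu$ has total mass at least $1$, and $\|\mu\|\le2^{n+1}$.
\item If $|R|\ge n'/(16u)$, the marginal of $\mu$ on $[n']\setminus R$ is nonnegative.
\item Each coordinate of $X(w)$ has the form $\sum_tc_t(w_t-Q/2)$ with $\sum_t|c_t|\le2/u$.
\item $\int P(X(w))\,d\mu(w)\le1/u$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $V_j$ be the space of vectors in the kernel of $\Psi$ that are supported in $S_j$. Let $\xi_1,\ldots,\xi_n$ be independent, with $\xi_j$ uniform in the ball of radius $u^7$ in $V_j$. Let $\Lambda$ be the product of the signed measure $\lambda$ of Observation \ref{lambda} with the law of $\xi$. For each pair $(x,\xi)$ define
\[
z=\sum_j(x_jv_j+\xi_j),\qquad w_t=\lfloor u^{10}z_t\rfloor+Q/2.
\]
Then $\Psi z=x$. Moreover $|z_t|\le u^2(1+u^7)\le2u^9$, so $w_t\in\{0,\ldots,Q\}$. We put $X(w)=u^{-10}\Psi\big((w_t-Q/2)_t\big)$. Lemma \ref{linearmap}(2) gives (3), and also
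\begin{equation}\label{decode}
|X(w)_j-x_j|\le2/u\quad\text{for all }j.
\end{equation}

Since $\dim V_j\le u^6$, the probability that $\|\xi_j\|>u^7-4$ is at most $4/u$. Let $\mathcal Z$ be the event that this happens for at least $\rho n/2$ indices. Its probability is at most $2^n(4/u)^{\rho n/2}\le4^{-n}$, so $|\Lambda|(\mathcal Z)\le2^{-n}$. We define $\mu$ as the image of
\[
\Lambda+\ind_{\mathcal Z}|\Lambda|
\]
under $(x,\xi)\mapsto w$. Item (1) is now clear.

To prove (2), fix $R$. Let $J$ be the exceptional set in Lemma \ref{linearmap}(4). For $j\notin J$ the vector $v_j-v'_j$ lies in $V_j$ and has norm at most $2$. Put
\[
\zeta_j=x_j(v_j-v'_j)+\xi_j.
\]
Outside $R$ this vector agrees with $x_jv_j+\xi_j$. Call an index $j\notin J$ \emph{exposed} if $\|\zeta_j\|>u^7-2$. For either value of $x_j$, the vector $\zeta_j$ is uniform in a ball of radius $u^7$ in $V_j$ that contains the centered ball of radius $u^7-2$. Therefore the law of $\zeta_j$, restricted to the event that $j$ is not exposed, does not depend on $x_j$.

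Let $\Lambda_D$ be the restriction of $\Lambda$ to the event that the set of exposed indices is $D$. Outside $R$ we have
\[
z=\sum_{j\in J\cup D}(x_jv_j+\xi_j)+\sum_{j\notin J\cup D}\zeta_j.
\]
For fixed $x$ the summands are independent, and the event defining $\Lambda_D$ imposes a separate condition on each $\xi_j$. So the law of $z|_{[n']\setminus R}$ restricted to this event is a nonnegative measure that depends on $x$ only through $x|_{J\cup D}$. If $|D|<\rho n/2$, the marginal of $\lambda$ on $J\cup D$ is nonnegative. Hence the image of $\Lambda_D$ under $z|_{[n']\setminus R}$ is nonnegative.

An exposed index satisfies $\|\xi_j\|>u^7-4$. Thus the sum of the $\Lambda_D$ with $|D|\ge\rho n/2$ is the restriction of $\Lambda$ to a subset of $\mathcal Z$, and it becomes nonnegative when we add $\ind_{\mathcal Z}|\Lambda|$. Since $w_t$ is a function of $z_t$, this proves (2).

For (4), fix an equation $e$. By Lemma \ref{linearmap}(1) and (2), the value $P_e(X(w))$ is determined by $\xi$ and by at most $3u^4\le\rho n$ of the signs $x_j$, among them the three occurring in $e$. The marginal of $\lambda$ on these signs is a probability measure under which $P_e(x)=0$. So \eqref{decode} gives $\int P_e(X(w))\,d\Lambda=O(u^{-2})$. Again by \eqref{decode}, $P_e(X(w))=O(1)$ for all $(x,\xi)$, so the added measure contributes $O(2^{-n})$. The sum is at most $1/u$.
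\end{proof}

\subsection{From integers to Boolean vectors}

Divide $N'$ Boolean coordinates into $n'$ \emph{groups} of size $B$. We will store $w_t$ in the number of ones of group $t$. Let $p=1/(4u)$, and let $\pi$ be the probability measure on $\{0,1\}^{N'}$ under which the coordinates are independent and equal $1$ with probability $p$. Write $b_r(i)=\binom rip^i(1-p)^{r-i}$, which is $0$ unless $0\le i\le r$. Let $s=\lfloor(B+1)p\rfloor$, a point where $b_B$ is largest.

\begin{lem}\label{binomial}
Let $B/(4u)\le r\le B$, and let $i$ be an integer.
\begin{enumerate}
\item If $|i-pr|\le u^{25}/2$, then the ratio of any two of $b_r(i),\ldots,b_r(i+Q)$ is $1+O(u^{-2})$.
\item If $|i-pr|>u^{25}/2$, then all these numbers are at most $e^{-u^2/8}$.
\item $b_B(s+w)\ge1/(4B)$ for $0\le w\le Q$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $pr\ge u^{46}/16$ and $Q\le u^{25}/4$. For $|j-pr|\le u^{25}$,
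\[
\frac{b_r(j+1)}{b_r(j)}=1+\frac{pr-j-(1-p)}{(j+1)(1-p)}=1+O(u^{-21}).
\]
Multiplying at most $Q=4u^{19}$ such ratios gives (1). In (2), all the arguments are at distance at least $u^{25}/4$ from $pr$. Hoeffding's inequality bounds the probabilities by $\exp(-2(u^{25}/4)^2/B)=e^{-u^2/8}$. Item (3) follows from (1) and $b_B(s)\ge1/(B+1)$.
\end{proof}

\begin{defi}
For $w\in\{0,\ldots,Q\}^{n'}$, let $\kappa_w$ be $\pi$ conditioned on the event that group $t$ has exactly $s+w_t$ ones for every $t$. Let $\mathcal Y$ be the set of vectors with at least $N'/(2u)$ ones. With $\mu$ as in Theorem \ref{outer}, we put
\begin{gather*}
m_0=\sum_w\mu(w)\kappa_w,\qquad \overline m=\sum_w|\mu(w)|\kappa_w,\\
m_1=m_0+4^{-n}\overline m+2^{-n}\pi+(8B)^{n'}\ind_{\mathcal Y}\pi.
\end{gather*}
\end{defi}

By Lemma \ref{binomial}(3) and Theorem \ref{outer}(1), we have pointwise
\begin{equation}\label{density}
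|m_0|\le\overline m\le2^{n+1}(4B)^{n'}\pi\le(8B)^{n'}\pi.
\end{equation}
The threshold defining $\mathcal Y$ is twice the mean number of ones, so Chernoff's bound gives $\pi(\mathcal Y)\le e^{-N'/(12u)}$. Therefore the positive measure $m_1-m_0$ satisfies
\begin{equation}\label{added}
\|m_1-m_0\|\le2\cdot2^{-n}+2^{-n}+\big(8Be^{-B/(12u)}\big)^{n'}\le4\cdot2^{-n}.
\end{equation}

\begin{thm}\label{inner}
The signed measure $m_1$ is $k$-positive for every $k\le(1-1/u)N'$.
\end{thm}

\begin{proof}
Let $C=[A,I]$ with $|I|\le(1-1/u)N'$. If $|A|\ge N'/(2u)$, then $C\subseteq\mathcal Y$, and $m_1$ is pointwise nonnegative on $\mathcal Y$ by \eqref{density}.

We may thus assume that $C$ has at least $N'/(2u)$ free coordinates. Suppose that group $t$ has $r_t$ free coordinates and $a_t$ coordinates in $A$. Let $\pi_t$ be the probability under $\pi$ of the conditions that $C$ imposes on that group. Then
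\[
\kappa_w(C)=\prod_tf_t(w_t),\qquad\text{where}\quad f_t(i)=\pi_t\,\frac{b_{r_t}(s-a_t+i)}{b_B(s+i)}\le4B\pi_t.
\]
Call a group \emph{open} if $r_t\ge B/(4u)$. The other groups contain at most $N'/(4u)$ free coordinates in total, so at least $n'/(4u)$ groups are open. Call an open group \emph{typical} if $|s-a_t-pr_t|\le u^{25}/2$. There are two cases.

(I) At least $n'/(8u)$ open groups are not typical. For each of them, Lemma \ref{binomial}(2) gives $f_t\le4Be^{-u^2/8}\pi_t$. Hence
\[
|m_0(C)|\le\big(8Be^{-u/64}\big)^{n'}\pi(C)\le2^{-n}\pi(C),
\]
and $m_1(C)\ge0$.

(II) The set $\mathcal G$ of typical groups has at least $n'/(8u)$ elements. For $t\in\mathcal G$ write $f_t=\alpha_t+d_t$, where $\alpha_t$ is the minimum of $f_t$ on $\{0,\ldots,Q\}$. Applying Lemma \ref{binomial}(1) to the numerator and to the denominator of $f_t$, we get $0\le d_t\le\eta\alpha_t$ with $\eta=O(u^{-2})$. Expanding the product,
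\[
m_0(C)=\sum_{D\subseteq\mathcal G}\ \int\prod_{t\in\mathcal G\setminus D}\alpha_t\ \prod_{t\in D}d_t(w_t)\ \prod_{t\notin\mathcal G}f_t(w_t)\ d\mu(w).
\]
Each integrand is nonnegative and does not depend on the coordinates in $\mathcal G\setminus D$. If $|D|\le n'/(16u)$, there are at least $n'/(16u)$ such coordinates, and the integral is nonnegative by Theorem \ref{outer}(2).

For any $D$, the integral has absolute value at most $\eta^{|D|}\overline m(C)$. Since $u$ is large, $16eu\eta\le1/8$ and $n'/(16u)\ge n$. So
\[
\sum_{j>n'/(16u)}\binom{n'}j\eta^j\le\sum_{j>n'/(16u)}(16eu\eta)^j\le\sum_{j>n}8^{-j}\le4^{-n}.
\]
It follows that $m_0(C)\ge-4^{-n}\overline m(C)$, and again $m_1(C)\ge0$.
\end{proof}

\begin{lem}\label{finaltest}
Let $m$ be $m_1$ divided by its total mass. There is a test $H$ of degree at most $4$ with $\|H\|\le13u^{192}$ and $\int H\,dm\le-1/32$.
\end{lem}

\begin{proof}
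Let $w_t(y)$ be the number of ones of $y$ in group $t$, minus $s$. Put $\widetilde P(y)=P(X(w(y)))$ and $H=\widetilde P-1/16$. By Lemma \ref{quartic}, $H$ is a test.

By Theorem \ref{outer}(3), each coordinate of $X(w(y))$ is a polynomial of degree at most $1$ and norm at most $\frac2u(B+s+Q/2)\le B$. Hence $\widetilde P$ has degree at most $4$, and
\[
\|\widetilde P\|\le(B^2+B)^2+2(B^2+1)^2\le12B^4=12u^{192}.
\]
Under $\kappa_w$ we have $w(y)=w$, so $\int\widetilde P\,dm_0\le1/u$ by Theorem \ref{outer}(4). By \eqref{added},
\[
\int\widetilde P\,dm_1\le1/u+48u^{192}2^{-n}\le2/u.
\]
The total mass of $m_1$ is at least $1$, so $\int H\,dm\le2/u-1/16\le-1/32$.
\end{proof}

\subsection{The lower bound}

It remains to choose the parameters for given $N$ and $k$.

\begin{thm}\label{lower}
There is an absolute constant $c_1>0$ with the following property. For all $2\le k<N$ there is a $k$-alternating capacity $g$ on $M$ such that every plausibility measure $\gamma$ on $M$ satisfies
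\[
\max_{|A|\le4}|g(A)-\gamma(A)|\ge c_1\delta^{192}.
\]
\end{thm}

\begin{proof}
Let $u=\max(u_0,\lceil2/\delta\rceil)$, so that $2/\delta\le u\le u_0/\delta$. By Lemmas \ref{criterion} and \ref{testlemma}, it is enough to find a normalized $k$-positive mass $m$ and a test $H$ of degree at most $4$ with
\[
-\frac1{\|H\|}\int H\,dm\ge\frac1{416\,u^{192}}.
\]
Then $c_1=1/(416\,u_0^{192})$ works.

If $N<u^{64}$, we take $m_*$ and $H_*$ from Example \ref{top}. For these the left side is at least $N^{-3}\ge u^{-192}$.

If $N\ge u^{64}$, let $n=\lfloor(N-1)/u^{52}\rfloor\ge u^{11}$. Then $N'=nu^{52}$ satisfies $(1-1/u)N\le N-u^{52}\le N'<N$, and so
\[
k\le(1-2/u)N\le(1-1/u)N'.
\]
Take $m$ and $H$ from Lemma \ref{finaltest}. By Theorem \ref{inner}, $m$ is $k$-positive. Extend it to $N$ coordinates by setting the new ones equal to $0$. This preserves $k$-positivity and the integral of $H$. Since there is at least one new coordinate, the extension is normalized.
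\end{proof}

\begin{obs}
By Lemma \ref{consequences}(1), the marginals of this mass on sets of at most $k$ coordinates form a solution of the Sherali--Adams relaxation \cite{SA90}. Thus, for $4\le k<N$, the relaxation with local distributions on $k$ variables has an additive gap of at least $c_1\delta^{192}$ for some polynomial on $\{0,1\}^N$ of degree at most $4$ and norm $1$.
\end{obs}

\section{Deduction systems of bounded order}

In this section we apply the two bounds to the logic of \cite{GV24}. We use the functors $\Delta_{Pl}M$ and $\Delta_{Pl}(Id\times2)$. Here $\Delta_{Pl}$ sends an uncertainty space to the space of its plausibility measures, and $M$ and $2=\{0,1\}$ are constant functors with all subsets measurable. Thresholds range over the real interval $[0,1]$.

\subsection{Formulas and axioms}

Formulas are sorted by the ingredients of the functor, and each sort is closed under the Boolean connectives. The subsets of a constant space are formulas of that sort. The modalities $[\mathsf{pr}_1]$, $[\mathsf{pr}_2]$ and $[\mathsf{next}]$ are interpreted as inverse images under the projections and under the coalgebra map. If $\varphi$ has sort $S$, then $[(p,q)]\varphi$ has sort $\Delta_{Pl}S$, and it holds at $g$ when $g(\class\varphi)\ge p$ and $1-g(\class{\neg\varphi})\ge q$. We use the abbreviations
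\begin{gather*}
\pl{\ge p}\varphi=[(p,0)]\varphi,\qquad\bl{\ge p}\varphi=[(0,p)]\varphi,\qquad\pl{<p}\varphi=\neg\pl{\ge p}\varphi,\\
\pl{\le p}\varphi=\bl{\ge1-p}\neg\varphi,\qquad\bl{\le p}\varphi=\pl{\ge1-p}\neg\varphi.
\end{gather*}

A deduction system in the sense of \cite{GV24} is a family of consequence relations, one for each sort. Its structural part consists of classical reasoning (tautologies and the assumption, modus ponens, cut and deduction rules), together with axioms and a rule saying that $[\mathsf{pr}_j]$ and $[\mathsf{next}]$ come from functions. For a constant $M$ it also has the axioms $\{i\}\to A$ for $i\in A$ and $\{i\}\to\neg A$ for $i\notin A$, and the rule $\{\neg\{i\}\mid i\in M\}\vdash\bot$.

At the sort $\Delta_{Pl}S$ there is a necessitation rule, from $\vdash\varphi$ to $\vdash\bl{\ge1}\varphi$. There is an Archimedean rule $\{\pl{\ge q}\varphi\mid q<p\}\vdash\pl{\ge p}\varphi$, and a corresponding one for $\mathsf{Bf}$. The axioms are:
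\begin{enumerate}
\item[(a)] $\pl{\le p}\varphi\to\pl{<q}\varphi$, for $p<q$;
\item[(b)] $\pl{<p}\varphi\to\pl{\le p}\varphi$;
\item[(c)] $\pl{\le p}\varphi\to\bl{\le p}\varphi$;
\item[(d)] $\bl{\ge1}(\varphi\to\psi)\to(\pl{\ge p}\varphi\to\pl{\ge p}\psi)$;
\item[(e)] $[(p,q)]\varphi\leftrightarrow(\pl{\ge p}\varphi\land\bl{\ge q}\varphi)$;
\item[(f)] $\chi\to\pl{\le\min(q,1)}(\varphi_1\land\cdots\land\varphi_n)$, if $q\ge0$;
\item[(g)] $\neg\chi$, if $q<0$.
\end{enumerate}
In (f) and (g), a threshold $p_I$ is given for each nonempty $I\subseteq[n]$, we put $q=\sum_I(-1)^{|I|+1}p_I$, and
\[
\chi=\bigwedge_{|I|\text{ odd}}\pl{\le p_I}\Big(\bigvee_{i\in I}\varphi_i\Big)\ \land\bigwedge_{|I|\text{ even}}\pl{\ge p_I}\Big(\bigvee_{i\in I}\varphi_i\Big).
\]

\begin{defi}
A \emph{system of order $k$} is defined in the same way, except that (f) and (g) are required only for $n\le k$. We denote the least one by $\vdash^k$. A system is \emph{Lindenbaum} if every consistent set of formulas extends to a consistent set containing each formula of its sort or the negation of that formula.
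\end{defi}

Inverse images preserve unions and intersections, so the $k$-alternating capacities form a functor $\Delta_k$. As for $\Delta_{Pl}$, we give $\Delta_kX$ the algebra generated by the sets that interpret the modalities $[(p,q)]$. Replacing $\Delta_{Pl}$ by $\Delta_k$ gives a second semantics for the same formulas, whose consequence relation we denote by $\models^k$. The word \emph{satisfiable} will always refer to the original semantics.

\begin{lem}\label{sound}
For $k\ge2$, the relation $\models^k$ is a Lindenbaum system of order $k$. In particular, it contains $\vdash^k$.
\end{lem}

\begin{proof}
The structural part does not involve capacities. Axioms (a), (b), (e) and the Archimedean rules hold for all functions with values in $[0,1]$. Necessitation uses $g(\emptyset)=0$. Axioms (c) and (d) follow from Observation \ref{monotone}, and (f) and (g) with $n\le k$ follow from \eqref{alt}. A $\models^k$-consistent set is true at some element, and the formulas true at that element form the required extension.
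\end{proof}

\subsection{The resolution of a deduction system}

We now ask how wrong a list of plausibility values can be without being refuted.

\begin{defi}
Let $T=\Delta_{Pl}M$. An \emph{assessment} is a finite list of pairs $(A_i,r_i)$ with $A_i\subseteq M$ and $r_i\in[0,1]$. For $\varepsilon\ge0$ it determines the formula
\[
\Phi_\varepsilon=\bigwedge_i\big(\pl{\ge\max(r_i-\varepsilon,0)}A_i\land\pl{\le\min(r_i+\varepsilon,1)}A_i\big).
\]
The \emph{resolution} of $\vdash^k$ is the supremum of the numbers $\varepsilon$ for which some assessment has $\Phi_0$ consistent in $\vdash^k$ and $\Phi_\varepsilon$ unsatisfiable.
\end{defi}

The proof of the next lemma follows the construction of the canonical measures in \cite{GV24}. It does not need the Lindenbaum property, because $\Phi_0$ has no strict bounds.

\begin{lem}\label{canonical}
Let $k\ge2$. The formula $\Phi_0$ is consistent in $\vdash^k$ if and only if some $k$-alternating capacity $g$ on $M$ has $g(A_i)=r_i$ for all $i$.
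\end{lem}

\begin{proof}
One direction follows from Lemma \ref{sound}. For the other, use Zorn's lemma to extend $\{\Phi_0\}$ to a maximal set $\Gamma$ all of whose finite subsets are consistent. Then $\Gamma$ contains all theorems, is closed under modus ponens, and contains exactly one of each formula and its negation.

The axioms and the rule for the finite constant $M$ show that two formulas of sort $M$ with the same interpretation are provably equivalent. By necessitation and (d), we can therefore define
\[
g(\class\varphi)=\sup\{p\mid\pl{\ge p}\varphi\in\Gamma\}.
\]
The formulas $\pl{\ge0}\varphi$ and $\pl{\le1}\varphi$ are in $\Gamma$, by the Archimedean rules with no premises. The definition of $g$ and axioms (a) and (b) give
\begin{align*}
p<g(\class\varphi)&\ \Longrightarrow\ \pl{\ge p}\varphi\in\Gamma\ \Longrightarrow\ p\le g(\class\varphi),\\
p>g(\class\varphi)&\ \Longrightarrow\ \pl{\le p}\varphi\in\Gamma\ \Longrightarrow\ p\ge g(\class\varphi).
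\end{align*}
In particular $g(A_i)=r_i$. Necessitation yields $\pl{\le0}\bot$, and then (c) yields $\pl{\ge1}\neg\bot$. Thus $g(\emptyset)=0$ and $g(M)=1$.

Let $n\le k$ and $U_1,\ldots,U_n\subseteq M$. We can choose thresholds $p_I$ arbitrarily close to $g(\bigcup_{i\in I}U_i)$ such that $\chi\in\Gamma$. By (g) we have $q\ge0$, and by (f) we have $g(U_1\cap\cdots\cap U_n)\le q$. Passing to the limit gives \eqref{alt}.
\end{proof}

We can now combine the results of the previous sections.

\begin{thm}\label{resolution}
Let $T=\Delta_{Pl}M$, where $|M|=N$ and $2\le k<N$. The resolution of $\vdash^k$ equals $E(N,k)$, and
\[
c_1(1-k/N)^{192}\le E(N,k)\le c_2(1-k/N)^3.
\]
The lower bound on the resolution holds already for assessments of sets with at most four points.
\end{thm}

\begin{proof}
If $\Phi_0$ is consistent, Lemma \ref{canonical} gives a $k$-alternating capacity with the assessed values. A nearest plausibility measure satisfies $\Phi_\varepsilon$ for every $\varepsilon\ge E(N,k)$. Conversely, take a capacity attaining $E(N,k)$ and list all its values. Then $\Phi_0$ is consistent, and $\Phi_\varepsilon$ is unsatisfiable for every $\varepsilon<E(N,k)$. The remaining assertions follow from Theorems \ref{upper} and \ref{lower}.
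\end{proof}

\begin{obs}
The resolution does not change if we add as axioms all valid formulas of sort $\Delta_{Pl}M$ that mention at most $k$ events. Indeed, a $k$-alternating capacity agrees with some plausibility measure on any $k$ sets $U_1,\ldots,U_k$, and so it satisfies these formulas. To see this, partition the cube according to the values of $y_{U_1},\ldots,y_{U_k}$. As in Lemma \ref{criterion}, each cell has nonnegative mass. When this mass is not zero, move it to a single point of the cell other than $(1,\ldots,1)$.
\end{obs}

Finally, the lower bound does not depend on letting the constant space grow. Nested modalities can name the $N$ events.

\begin{thm}
Let $T=\Delta_{Pl}(Id\times2)$ and $2\le k<N$. There are formulas $\theta_i$ $(i\in M)$ of sort $Id\times2$, whose interpretations partition $X\times2$ in every $T$-coalgebra with carrier $X$, and an assessment of sets with at most four points, with the following property. After each set $A$ is replaced by $\bigvee_{i\in A}\theta_i$, the formula $\Phi_0$ is consistent in a Lindenbaum system of order $k$, while $\Phi_\varepsilon$ is unsatisfiable for every $\varepsilon<c_1(1-k/N)^{192}$.
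\end{thm}

\begin{proof}
For binary words $v$ define formulas $\psi_v$, taking $\top$ for the empty word and
\[
\psi_{av}=[\mathsf{pr}_2]\{a\}\land[\mathsf{pr}_1][\mathsf{next}]\bl{\ge1}\psi_v\qquad(a\in2).
\]
By subadditivity, two disjoint events cannot both have belief $1$. So, by induction on the length, distinct words of the same length give formulas with disjoint interpretations, in both semantics. Identify $M$ with a set of words of length $\ell=\lceil\log_2N\rceil$. Put $\theta_i=\psi_i$ for all but one $i\in M$, and let the remaining formula be the negation of the disjunction of the others. Take the assessment listing the values of the capacity $g$ of Theorem \ref{lower} on all nonempty sets with at most four points.

In a $T$-coalgebra, the formulas $\theta_i$ define a measurable map $X\times2\to M$. If a plausibility measure satisfies $\Phi_\varepsilon$, its image under this map is within $\varepsilon$ of $g$ on the listed sets. Theorem \ref{lower} then gives $\varepsilon\ge c_1(1-k/N)^{192}$.

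For consistency, let $X$ be the set of words of length at most $\ell$, with all subsets measurable. Send $av$ to the point mass at $(v,a)$, and the empty word to any point mass. This is a coalgebra for $\Delta_k(Id\times2)$ in which, by induction, $(v,a)$ satisfies $\psi_{av}$. The image of $g$ under $av\mapsto(v,a)$ is a $k$-alternating capacity on $X\times2$ that satisfies $\Phi_0$. Hence $\Phi_0$ is consistent in $\models^k$, which is a Lindenbaum system of order $k$ by Lemma \ref{sound}.
\end{proof}

\end{document}
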